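# Cross validation without stability when the design ensemble is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross validation (CV) evaluates fits computed from part of the data. Guarantees for the fit computed from all the data have relied on the stability of the algorithm. Accelerated CV formulas need even more: that of Obuchi and Kabashima already fails for the least-squares refit of LASSO. We give a formula that estimates the prediction error of the full-data fit of an *arbitrary* algorithm from at most $K$ further runs, when the distribution of the covariates is known. First, we treat the linear model with Gaussian noise and a Gaussian observation matrix of known covariance. With $M$ observations and a fixed signal-to-noise ratio, the normalized root-mean-square error is $O(K^{-1/2})$ in every dimension, for $K$ up to order $M^{1/4}$. Second, under a moment condition, we extend the bound to any known covariate distribution. It holds on average over sample sizes, and at each sample size under a noise condition. A version for a fixed matrix needs only Gaussian noise of known variance. Finally, we prove that in the general setting the dependence on $K$ and the average rate $M^{-1/4}$ are optimal. At a prescribed sample size, neither the noise nor the information on the covariates can be dropped.

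## 1 Introduction

An empirical law earns trust by predicting observations that played no part in its construction. The return of Halley's comet did this for celestial mechanics, and the discovery of gallium did it for the periodic table. Today laws are often extracted by algorithms, and measurements are expensive enough that all of them go into the fit. We then have to judge the result with no untouched observation at hand.

Cross validation (CV) is the usual answer [1]. It reruns the algorithm on part of the data and tests it on the remainder, so what it measures directly is the quality of those reruns. Results that hold for all algorithms accordingly concern the reruns [2, 3, 4]; see [5] for the distinction between the possible targets. To reach the full-data fit, one assumes that deleting a few observations changes the output, or its error, only slightly. This assumption of stability underlies both the classical and the recent theory [6, 7, 8].

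Obuchi and Kabashima [9] exposed how delicate this point is in sparse regression. They treated the deletion of one observation as a small perturbation and obtained the leave-one-out (LOO) error of the least absolute shrinkage and selection operator (LASSO) from a single fit. They also examined the least-squares refit on the selected variables, whose LOO error chooses a better penalty at weak noise. There the same formula is wrong, because a variable that enters or leaves the support changes its coefficient by a finite amount. They left open how to assess this estimator efficiently.

Formulas of the first kind have since been justified for broad classes of convex problems [10, 11, 12]. For a fixed observation matrix, Stein's estimate [13] follows the realized loss of sufficiently regular estimators [14]. For discontinuous ones there are corrections to the expected degrees of freedom [15], and randomized estimates that are unbiased for the expected risk at a raised noise level [16, 17]. With unlabeled covariates, the error of a final classifier can be bounded through its disagreement with validated ones [18, 19]. This last approach is the closest to ours, but its bounds need not be tight for an unstable algorithm. To our knowledge, no existing method is known to be consistent for the error of the actual fit uniformly over all algorithms.

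In this study, we construct such a method. It applies to the refit, to best subset selection, to simulated annealing and to any other measurable rule. It requires the distribution of the covariates, which is available in compressed sensing and in the random matrix model of [9]. For bounded responses and predictions, a sample of unlabeled covariates suffices. At a prescribed sample size it also requires noisy responses. Accuracy $\delta$ then costs $O(\delta^{-2})$ runs once the sample is large enough, whatever the dimension. The same runs serve a whole family of penalties. Our target is the error of the fitted model, so the impossibility results of [20] for the expected error of an algorithm do not apply.

The method never compares one fit with the next. We degrade the data step by step and use the validated fits along this sequence to learn an auxiliary vector. Whenever that vector misjudges a fit, correcting it brings it closer to the regression function, so misjudgments are rare. Each step changes the *distribution* of the data very little, and therefore the original data set is scarcely more likely to be misjudged than its successors.

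Several ingredients are borrowed. The correction is Kaczmarz's iteration [21], with its mistake bound from online learning [22]; a similar potential argument appears in private data analysis [23]. Hiding artificial observations among real ones is the idea of sample amplification [24]. Splitting Gaussian data by adding noise is used in [16, 17]. A Bayesian counterpart of our argument is the decay of posterior correlations under a small perturbation of the observations [25].

The paper proceeds as follows. Sec. 2 fixes the setting. Sec. 3 gives the formula and a general bound on its error. Sec. 4 applies this bound to random and fixed observation matrices, and sec. 5 compares the results with lower bounds. Sec. 6 concludes. The remaining proofs are in the appendices.

## 2 Problem setting

### 2.1 Regression with an arbitrary algorithm

The data $D=((a_\mu,y_\mu))_{\mu=1}^M$ are independent draws from a distribution $P$. The response $y$ is real, and the covariate $a$ takes values in any standard Borel space. We call the distribution $P_a$ of the covariate the *ensemble*. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P_a)$, and put $\theta(a)=\mathbb E[y\mid a]$.

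An *algorithm* is a measurable map from finite sequences of observations to $J$ predictors in $L^2(P_a)$. It may be randomized, with a fresh seed for each run. We assume no continuity, symmetry or stability. Its output on $D$ is denoted by $f_1,\dots,f_J$.

The main example is the linear model
$$
\boldsymbol y=A\boldsymbol x_0+\boldsymbol\xi,\qquad A\in\mathbb R^{M\times N},\qquad \boldsymbol\xi\sim\mathcal N(0,\sigma^2I),
\tag{1}
$$
with $\boldsymbol\xi$ independent of $A$ and predictors $f(a)=a\cdot\boldsymbol x$. One run may, for instance, return the LASSO solution $\boldsymbol x^{(1)}(\lambda)$ and its refit $\boldsymbol x^{(2)}(\lambda)$ for a list of penalties $\lambda$.

### 2.2 Prediction error

The prediction error of a given predictor on a new observation is
$$
\epsilon(f)=\mathbb E\,(y-f(a))^2=\mathbb Ey^2-2\langle\theta,f\rangle+\|f\|^2 .
\tag{2}
$$
Our targets are the random numbers $\epsilon(f_j)$. In model (1) with independent $\mathcal N(0,1/N)$ entries, $\epsilon=\sigma^2+|\boldsymbol x-\boldsymbol x_0|^2/N$, where $|\cdot|$ is the Euclidean norm. Up to a factor of two, this is the quantity identified with the LOO errors in [9].

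The first term of (2) is easy to estimate, and the last is computable when the ensemble is known. The difficulty lies in the overlap $\langle\theta,f_j\rangle$, since $f_j$ depends on every response.

### 2.3 Quantities to examine the accuracy

Given estimates $\hat\epsilon_j$ and a scale $B>0$ of the response, specified in each theorem, we put
$$
\mathcal D=\max_{j\le J}\frac{|\hat\epsilon_j-\epsilon(f_j)|}{B+\|f_j\|}.
\tag{3}
$$
The denominator lets us include predictors of very large norm, such as refits near interpolation. Computing our estimates does not require $B$.

Throughout, $g$ is the smallest odd integer with $g\ge 6+2\log_2J$, and $K\ge1$ is an integer. The letters $C$ and $c$ denote positive absolute constants. The Hellinger distance between densities $p$ and $q$ is $(\int(\sqrt p-\sqrt q)^2)^{1/2}$. Its square is at most the Kullback–Leibler divergence and at most the $\chi^2$ divergence. It does not increase when the same randomized map is applied to both distributions.

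## 3 Cavity sequence for the prediction error

### 3.1 Revisiting Kaczmarz's iteration

Let $\theta$ be a vector in a Hilbert space. A *record*
$$
Z=(v;\,u_1,\dots,u_J;\,t_1,\dots,t_J)
$$
consists of a starting vector $v$, directions with $\|u_j\|\le1$, and numbers $t_j$ meant to approximate $\langle\theta,u_j\rangle$. Define the noise of the record, and the error of a vector $w$ on it, by
$$
\nu(Z)=\max_j|t_j-\langle\theta,u_j\rangle|,\qquad
\Delta(w,Z)=\max_j|\langle\theta-w,u_j\rangle| .
$$
Let $i$ be the first index maximizing $|t_i-\langle w,u_i\rangle|$, and set
$$
U_Z(w)=w+(t_i-\langle w,u_i\rangle)\,u_i .
$$

**Lemma 1.** *For all $w$ and $Z$,*
$$
\|\theta-U_Z(w)\|^2\le\|\theta-w\|^2+\nu(Z)^2,
\tag{4}
$$
$$
\Delta(w,Z)^2\le2\big(\|\theta-w\|^2-\|\theta-U_Z(w)\|^2\big)+10\,\nu(Z)^2 .
\tag{5}
$$

*Proof.* Put $\delta=\langle\theta-w,u_i\rangle$ and $\hat\delta=t_i-\langle w,u_i\rangle$, so that $|\hat\delta-\delta|\le\nu$. Then
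$$
\|\theta-U_Z(w)\|^2\le\|\theta-w\|^2-2\delta\hat\delta+\hat\delta^2\le\|\theta-w\|^2-\delta^2+\nu^2 .
$$
This gives (4). The choice of $i$ implies $\Delta\le|\hat\delta|+\nu\le|\delta|+2\nu$. Hence $\Delta^2\le2\delta^2+8\nu^2$, and (5) follows. ∎

### 3.2 Simple formula of the prediction error

A *cavity sequence* consists of data sets $D_0=D,D_1,\dots,D_K$, each obtained by withdrawing a little information from the preceding one. Concrete choices are given in sec. 4.

Running the algorithm on $D_k$ produces predictors $f_{k,j}$, with $f_{0,j}=f_j$. Unless stated otherwise, the record $Z_k$ has starting vector $v_k=0$ and directions $u_{k,j}=f_{k,j}/\|f_{k,j}\|$, with $0/0=0$. For $k\ge1$, the numbers $t_{k,j}$ are computed from the information withdrawn at step $k$.

We sweep the records backwards, towards the original data:
$$
w_{k:\ell}=U_{Z_k}\circ U_{Z_{k+1}}\circ\dots\circ U_{Z_\ell}(v_\ell).
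$$
Draw $L$ uniformly from $\{1,\dots,K\}$, independently of everything else, and put $w=w_{1:L}$. Our estimate is
$$
\boxed{\;\hat\epsilon_j=\frac1M\sum_{\mu=1}^My_\mu^2-2\langle w,f_j\rangle+\|f_j\|^2\;}
\tag{6}
$$
It uses $L\le K$ runs in addition to the original one. Comparing (2) and (6) gives
$$
\mathcal D\le2\Delta(w,Z_0)+\frac1B\Big|\frac1M\sum_\mu y_\mu^2-\mathbb Ey^2\Big| .
\tag{7}
$$

No numbers $t_{0,j}$ are available, because nothing was withheld from the original fit. They enter neither (6) nor $\Delta(w,Z_0)$. In the analysis we are therefore free to supply them from fictitious data.

### 3.3 Error of the formula

Write $\Phi_{k:\ell}=\|\theta-w_{k:\ell}\|^2$. In the next statement $\theta$ may itself be random.

**Proposition 2.** *Suppose that, for $0\le k\le K$,*
$$
(\mathbb E\|\theta-v_k\|^4)^{1/2}\le b^2,\qquad(\mathbb E\,\nu(Z_k)^4)^{1/2}\le s^2 .
$$
*Then*
$$
\mathbb E\,\Delta(w,Z_0)^2\le\frac{2b^2}K+12s^2+\frac2K\sum_{\ell=1}^K\big(\mathbb E\Phi_{1:\ell}-\mathbb E\Phi_{0:\ell-1}\big),
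\tag{8}
$$
*and each $\Phi$ in this sum satisfies $(\mathbb E\Phi^2)^{1/2}\le b^2+Ks^2$. If the laws of $(\theta,Z_0,\dots,Z_{K-1})$ and $(\theta,Z_1,\dots,Z_K)$ are within Hellinger distance $h$, then*
$$
\mathbb E\,\Delta(w,Z_0)^2\le\frac{2b^2}K+12s^2+4h\,(b^2+Ks^2).
\tag{9}
$$

*Proof.* Since $w_{0:\ell}=U_{Z_0}(w_{1:\ell})$, inequality (5) gives
$$
\mathbb E\,\Delta(w_{1:\ell},Z_0)^2\le2(\mathbb E\Phi_{1:\ell}-\mathbb E\Phi_{0:\ell})+10s^2 .
$$
Average over $\ell$ and use the identity
$$
\sum_{\ell=1}^K(\Phi_{1:\ell}-\Phi_{0:\ell})=\Phi_{0:0}-\Phi_{0:K}+\sum_{\ell=1}^K(\Phi_{1:\ell}-\Phi_{0:\ell-1}).
$$
By (4), $\mathbb E\Phi_{0:0}\le b^2+s^2$, which proves (8). Each $\Phi$ in the last sum involves at most $K$ updates, so (4) and Minkowski's inequality give the moment bound.

Finally, $\Phi_{1:\ell}$ and $\Phi_{0:\ell-1}$ are the same function $\Phi$ of the two sequences being compared. If these sequences have densities $p$ and $q$ with respect to a common measure, the Cauchy–Schwarz inequality yields
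$$
\Big|\int\Phi\,(p-q)\Big|=\Big|\int\Phi\,(\sqrt p+\sqrt q)(\sqrt p-\sqrt q)\Big|\le2h\,(b^2+Ks^2).
$$
This proves (9). ∎

The perturbative treatment of [9] needs consecutive *fits* to be close. Proposition 2 only needs consecutive *data distributions* to be close, and that can be checked without looking at the algorithm.

## 4 Analytic bounds on random and fixed observation matrices

### 4.1 Outline of analysis

For each model we choose a cavity sequence with
$$
b^2\le CB^2,\qquad s^2\le CB^2/K,\qquad h\le C/K .
\tag{10}
$$
Then (9) gives $\mathbb E\Delta^2\le CB^2/K$. The bound on $s$ requires each step to withdraw the information of about $gK$ observations. With noisy responses such a step changes the law of the data by about $gK/\sqrt M$. This explains the conditions of the form $gK^2\lesssim\sqrt M$ below. Here we state the constructions and results; the verifications are in Appendix A.

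### 4.2 Gaussian observation matrix

Consider model (1), where the rows of $A$ are independent $\mathcal N(0,\Sigma)$ vectors and $\Sigma$ is known and positive definite. The signal $\boldsymbol x_0$ and the noise level $\sigma>0$ are unknown.

Put $\tau=gK/M$ and $A_0=A$. With independent matrices $G_k$ drawn from the same ensemble as $A$, define
$$
A_k=\sqrt{1-\tau}\,A_{k-1}+\sqrt\tau\,G_k,\qquad
\tilde A_k=\sqrt\tau\,A_{k-1}-\sqrt{1-\tau}\,G_k .
$$
Take $D_k=(A_k,\boldsymbol y)$. Identifying a linear predictor with its coefficient vector, set
$$
t_{k,j}=\frac{\boldsymbol y^{\mathsf T}\tilde A_ku_{k,j}}{M\sqrt\tau}.
\tag{11}
$$

**Theorem 3.** *Let $B^2=\mathbb Ey^2$, and suppose that $gK^2\le(\sigma^2/B^2)\sqrt M$. For every $N$, every $\boldsymbol x_0$ and every algorithm with linear predictors,*
$$
\mathbb E\,\mathcal D^2\le CB^2/K .
$$

At a bounded signal-to-noise ratio, any choice $K\to\infty$ with $gK^2=o(\sqrt M)$ makes $\mathcal D/B$ tend to zero in mean square, uniformly over algorithms and dimensions. For fixed $J$, the largest admissible $K$ gives a root-mean-square error of order $M^{-1/8}$.

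### 4.3 General ensembles

We now drop linearity and Gaussianity. We assume that $P_a$ is known and that, for every predictor $f$ the algorithm can return,
$$
\mathbb Ey^4\le B^4,\qquad\mathbb E[y^2f(a)^2]\le B^2\|f\|^2 .
\tag{12}
$$
This is automatic if $|y|\le B$. Put $d=gK$. We use one of two cavity sequences.

- **Deletion.** $D_k$ consists of the first $M-kd$ observations, and $V_k$ consists of the next $d$.
- **Substitution.** Choose disjoint ordered $d$-tuples of positions $I_1,\dots,I_K$ uniformly at random. To obtain $D_k$ from $D_{k-1}$, overwrite the entries at $I_k$ by independent draws from a known distribution $Q$. The overwritten observations form $V_k$.

In both cases, split $V_k$ into $g$ groups of size $K$. Let $t_{k,j}$ be the median of the $g$ group means of $y\,u_{k,j}(a)$.

For substitution, the artificial observations must be plausible under $P$:
$$
Q\ll P,\qquad\int\Big(\frac{dQ}{dP}\Big)^2dP\le\Gamma .
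\tag{13}
$$
This is a noise condition. For example, suppose that $y=\pm1$ and $\eta\le P(y=1\mid a)\le1-\eta$. Drawing $a$ from the ensemble and labeling it by a fair coin satisfies (13) with $\Gamma=1/(4\eta(1-\eta))$.

**Theorem 4.** *Assume (12). The following hold for every algorithm.*

*(i) With deletion, the average of $\mathbb E\mathcal D^2$ over any $W\ge gK^2$ consecutive sample sizes, all larger than $gK^2$, is at most $CB^2/K$.*

*(ii) With substitution, if (13) holds and $gK^2\le\sqrt{M/\Gamma}$, then $\mathbb E\mathcal D^2\le CB^2/K$.*

*(iii) Suppose that the responses and predictors take values in $[-1,1]$. Then knowledge of $P_a$ can be replaced by $d$ additional independent unlabeled covariates. Compute all inner products in the sweep and in (6) under their empirical distribution, take $u_{k,j}=f_{k,j}$, and let $t_{k,j}$ be the plain mean over $V_k$. Statements (i) and (ii) then hold with $B=1$.*

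For labels and predictions in $\{\pm1\}$, $\epsilon(f)$ is four times the misclassification rate. Under the label noise described above, the test error of any classifier can therefore be estimated consistently from its training set, reruns and unlabeled covariates.

### 4.4 Fixed observation matrix

If no ensemble is available, one can still ask for the error at the observed covariates. Let $\boldsymbol y=\theta+\boldsymbol\xi$, where $\theta\in\mathbb R^M$ is arbitrary and $\boldsymbol\xi\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$ known. This includes (1) with any fixed $A$. In this subsection $\langle u,u'\rangle=u\cdot u'/M$, the algorithm returns vectors $f_j\in\mathbb R^M$, and $\epsilon(f)=\sigma^2+\|f-\theta\|^2$.

Put $\tau=gK/M$ and $\boldsymbol y_0=\boldsymbol y$. With independent standard normal vectors $\boldsymbol z_k$, define
$$
\boldsymbol y_k=\boldsymbol y_{k-1}+\sigma\sqrt\tau\,\boldsymbol z_k,\qquad
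\tilde{\boldsymbol y}_k=\boldsymbol y_{k-1}-\sigma\boldsymbol z_k/\sqrt\tau .
$$
Run the algorithm on $\boldsymbol y_k$ and use the records
$$
v_k=\boldsymbol y_k,\qquad
u_{k,j}=\frac{\boldsymbol y_k-f_{k,j}}{\|\boldsymbol y_k-f_{k,j}\|},\qquad
t_{k,j}=\langle\tilde{\boldsymbol y}_k,u_{k,j}\rangle .
$$
In place of (6) and (3), set
$$
\hat\epsilon_j=2\sigma^2+\|\boldsymbol y-f_j\|^2-2\langle\boldsymbol y-f_j,\boldsymbol y-w\rangle,\qquad
\mathcal D=\max_j\frac{|\hat\epsilon_j-\epsilon(f_j)|}{\sigma+\|\boldsymbol y-f_j\|}.
$$

**Theorem 5.** *If $gK^2\le\sqrt M$, then $\mathbb E\mathcal D^2\le C\sigma^2/K$ for every $\theta\in\mathbb R^M$ and every algorithm.*

This provides a counterpart of Stein's estimate that follows the realized loss with no differentiability assumption.

### 4.5 Choice of the penalty

**Corollary 6.** *Let $\hat\jmath$ minimize $\hat\epsilon_j$, and put $\epsilon_*=\min_j\epsilon(f_j)$. Then*
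$$
\epsilon(f_{\hat\jmath})\le\epsilon_*+4\mathcal D\,(\beta+\sqrt{\epsilon_*})+\mathcal D^2,
$$
*where $\beta=2B$ in the settings of Theorems 3 and 4, and $\beta=\sigma+\|\boldsymbol\xi\|$ in that of Theorem 5.*

*Proof.* By the triangle inequality, the denominator in $\mathcal D$ is at most $\beta+\sqrt{\epsilon(f_j)}$. Put $p=\sqrt{\epsilon(f_{\hat\jmath})}$ and $q=\sqrt{\epsilon_*}$. Then
$$
p^2-q^2\le\mathcal D(2\beta+p+q)\le2\mathcal D(\beta+q)+\tfrac12\mathcal D^2+\tfrac12(p-q)^2 .
$$
Since $p\ge q$, we have $(p-q)^2\le p^2-q^2$, and the claim follows. ∎

Both sides of this inequality concern fits to the full data. Consider the random matrix model of [9] with bounded signal power and fixed $\sigma>0$, and any list of $J$ penalties with $\log J=o(\sqrt M)$ that includes one giving the zero fit. Then (6) selects a refit $\boldsymbol x^{(2)}(\lambda)$ whose mean squared error exceeds the smallest in the list by a quantity tending to zero in probability. The number of LASSO paths computed may diverge arbitrarily slowly.

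## 5 Comparison with lower bounds

We next examine the cost and the hypotheses of Theorem 4. Let $J=1$, and call $\mathbb E(\hat\epsilon-\epsilon(f))^2$ the *risk* of an estimate $\hat\epsilon$. In parts (a)–(d) below, the ensemble is known, $|y|\le1$ and $\|f\|\le1$, so (12) holds with $B=1$.

**Theorem 7.** *Fix $M\ge1$.*

*(a) For every $K$ there is an ensemble with the following property. Any estimate that accesses the algorithm only through its fit on $D$ and $K$ further runs, on adaptively chosen inputs, has risk at least $c/K$ for some algorithm and some $P$ with $y=\pm1$ and $P(y=1\mid a)\in\{1/4,3/4\}$.*

*In each remaining part there are an algorithm and a family of distributions such that every estimate incurs the stated risk for some member of the family. The estimate may know the algorithm and the family, and may use unlimited computation.*

*(b) The risk, averaged over the sample sizes in $(M/2,M]$, is at least $cM^{-1/2}$.*

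*(c) The responses are noiseless, and the risk at sample size $M$ is at least $c$.*

*(d) Condition (13) holds with $\Gamma=2$ and a known $Q$, and the risk at sample size $M$ is at least $cM^{-1/3}$.*

*(e) The data follow (1) with $\boldsymbol x_0=0$, $\sigma=1$, and $N$ sufficiently large in terms of $M$. The rows are centered Gaussian with an unknown diagonal covariance having entries in $\{1,2\}$. The risk at sample size $M$ is at least $c$.*

The proof is in Appendix B.

By (a), the cost of $\delta^{-2}$ runs for accuracy $\delta$ is optimal up to a constant in the setting of Theorem 4(ii). Taking $K$ of order $\sqrt M$ in Theorem 4(i) gives average risk $O(M^{-1/2})$. Together with (b), this shows that **the minimax root-mean-square error over all algorithms, averaged over the sample sizes in $(M/2,M]$, is of exact order $M^{-1/4}$** in this bounded setting.

Parts (c) and (e) show that the noise condition and the information on the ensemble cannot be omitted. For noisy responses at a prescribed sample size, Theorem 4(ii) and part (d) place the optimal rate between $M^{-1/6}$ and $M^{-1/8}$.

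## 6 Conclusion

We have shown that the prediction error of a full-data fit can be estimated without any stability of the algorithm. For a random design, a moment condition and a known ensemble suffice on average over sample sizes, and a noise condition gives the result at each sample size. For a fixed design, Gaussian noise of known variance suffices. The number of runs depends only on the desired accuracy. In the random matrix model of [9], this permits the LASSO refit to be assessed and tuned, and it does the same for every other estimator.

The constants have not been optimized, and we have not tested the method numerically. For stable convex estimators, the existing one-fit formulas are cheaper and should be preferred.

Two questions remain open. One is the exact rate at a prescribed sample size. The other concerns an unknown covariance with $N$ proportional to $M$, since the example in Theorem 7(e) uses a much larger dimension.

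## Appendix A. Assessing the cavity sequences

We repeatedly use a consequence of the union bound. Suppose that $X_1,\dots,X_J$ are centered Gaussian variables of variance at most $\varsigma$, or centered means of $1/\varsigma$ independent variables in $[-1,1]$. Whatever their joint dependence,
$$
\big(\mathbb E\max_jX_j^4\big)^{1/2}\le Cg\varsigma .
\tag{14}
$$
In Theorems 3 and 4 the last term of (7) has mean square at most $CB^2/M\le CB^2/K$. It therefore suffices to bound $\mathbb E\Delta^2$. Conditioning on a data set below always includes the seed of the corresponding run.

### A.1 Proof of Theorem 3

A linear change of coordinates reduces to $\Sigma=I$ and $\theta=\boldsymbol x_0$. We can take $b=B$. Put $\gamma=\sqrt{1-\tau}$. Since $g\ge7$, the hypothesis gives
$$
K\tau\,\frac{B^2}{\sigma^2}\le\frac1{\sqrt M}\le\frac17,\qquad\frac{B^2}{\sigma^2M}\le\frac1K .
\tag{15}
$$

*Law of one step.* For $k\ge1$, the matrices $A_k$ and $\tilde A_k$ have independent standard normal entries, and $A_{k-1}=\gamma A_k+\sqrt\tau\tilde A_k$. Regressing $\boldsymbol y$ on them gives
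$$
\boldsymbol y=\gamma^{k-1}(\gamma A_k+\sqrt\tau\tilde A_k)\theta+\boldsymbol\xi_k,\qquad
\sigma_k^2=B^2-\gamma^{2k-2}\|\theta\|^2,
\tag{16}
$$
where $\boldsymbol\xi_k\sim\mathcal N(0,\sigma_k^2I)$ is independent of both matrices.

Formula (16) also defines a law for $k=0$, because (15) implies
$$
\sigma_0^2=\sigma^2-\frac{\tau\|\theta\|^2}{1-\tau}\ge\frac56\sigma^2 .
$$
Its $(A_0,\boldsymbol y)$ marginal is the law of the data. We may thus adjoin a fictitious $\tilde A_0$, independently of the $G_k$, so that (16) holds for $k=0$. Define $t_{0,j}$ by (11).

*Bound on $h$.* The triples $(\boldsymbol y,A_k,\tilde A_k)$ form a time-homogeneous Markov chain, and each record arises from its triple by the same randomized map. Hence $h^2$ is at most the Kullback–Leibler divergence between the laws (16) for $k=1$ and $k=0$.

Their regression coefficients differ in norm by $(\gamma^{-1}-1)\|\theta\|\le\tau B$. Moreover, $0\le\sigma_1^2-\sigma_0^2\le2\tau B^2$. Therefore
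$$
h^2\le M\left[\frac{\tau^2B^2}{2\sigma_0^2}+\frac14\Big(\frac{\sigma_1^2}{\sigma_0^2}-1\Big)^2\right]\le CM\tau^2\frac{B^4}{\sigma^4}\le\frac C{K^2}.
$$

*Bound on $s$.* Fix $0\le k\le K$ and put $\boldsymbol r=\boldsymbol y-\gamma^kA_k\theta$. This vector is independent of $A_k$, and its entries have variance $\omega^2=B^2-\gamma^{2k}\|\theta\|^2\ge\sigma^2$.

Given $(A_k,\boldsymbol y)$, the rows of $\tilde A_k$ are independent Gaussian vectors. Row $\mu$ has mean $\gamma^{k-1}\sqrt\tau\,r_\mu\theta/\omega^2$ and covariance at most $I$. Consequently,
$$
t_{k,j}=\gamma^{k-1}\,\frac{\boldsymbol y\cdot\boldsymbol r}{M\omega^2}\,\langle\theta,u_{k,j}\rangle+X_j,
$$
where $X_j$ is conditionally centered Gaussian with variance at most $|\boldsymbol y|^2/(MgK)$. There are three sources of error.

- By (14), $(\mathbb E\max_jX_j^4)^{1/2}\le CB^2/K$.
- We have $|\gamma^{k-1}-1|\le K\tau\le K^{-1/2}$.
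- The ratio $\boldsymbol y\cdot\boldsymbol r/(M\omega^2)$ is a mean of $M$ independent variables with expectation one and fourth moment at most $CB^4/\sigma^4$. Its fourth central moment is at most $CB^4/(\sigma^4M^2)$, which is at most $C/K^2$ by (15).

Since $|\langle\theta,u_{k,j}\rangle|\le B$, we obtain $s^2\le CB^2/K$. This verifies (10). ∎

### A.2 Proof of Theorem 4

Again $b=B$. Let $V_0$ be a fictitious sample of $d$ new observations from $P$, and compute $t_{0,j}$ from it. For both cavity sequences and every $k\ge0$, the sample $V_k$ has law $P^{\otimes d}$ and is independent of $D_k$.

*Bound on $s$.* Given $D_k$, each group mean is unbiased for $\langle\theta,u_{k,j}\rangle$. By (12), its variance is at most $\varsigma=B^2/K$. If the median deviates by more than $\sqrt z$, then more than half of the group means do. Chebyshev's inequality and a union bound give, for $z\ge8\varsigma$,
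$$
\mathbb P(\nu(Z_k)^2>z)\le J\,2^g(\varsigma/z)^{g/2}\le(8\varsigma/z)^{g/2}\le(8\varsigma/z)^3 .
$$
Here we used $J\le2^{g/2}$ and $g\ge6$. Integration gives $\mathbb E\nu^4\le3(8\varsigma)^2$, so we can take $s^2=14B^2/K$.

*Part (i).* Let $\Psi(n)$ be the value of $K^{-1}\sum_{\ell=1}^K\mathbb E\Phi_{0:\ell-1}$ at sample size $n$. Then $0\le\Psi\le b^2+Ks^2=15B^2$.

The sequence $(Z_1,\dots,Z_K)$ at sample size $M$ has the same law as $(Z_0,\dots,Z_{K-1})$ at sample size $M-d$. Thus (8) reads
$$
\mathbb E\Delta^2\le CB^2/K+2\big(\Psi(M-d)-\Psi(M)\big).
$$
Summed over $W$ consecutive values of $M$, the differences of $\Psi$ telescope to at most $15B^2d$. Since $d/W\le1/K$, the claim follows.

*Part (ii).* The sequence $(Z_0,\dots,Z_{K-1})$ is obtained from $(V_0,D_0,I_1,\dots,I_{K-1})$ by a randomized map. The same map produces $(Z_1,\dots,Z_K)$ from $(V_1,D_1,I_2,\dots,I_K)$.

In both inputs, the first component has law $P^{\otimes d}$ and is independent of the rest. The listed positions have the same law, and the entries at these positions are independent draws from $P$. The inputs differ only at the other $n=M-(K-1)d\ge M/2$ positions. In the first input, all these entries come from $P$. In the second, a uniformly random $d$-subset of them comes from $Q$.

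The likelihood ratio is the average of $\prod_{\mu\in I}(dQ/dP)(a_\mu,y_\mu)$ over $d$-subsets $I$. If $I$ and $I'$ are independent uniform $d$-subsets, its second moment is at most
$$
\mathbb E\,\Gamma^{|I\cap I'|}\le\Big(1+(\Gamma-1)\frac dn\Big)^d\le e^{2\Gamma d^2/M}\le e^{2/K^2}.
$$
The first inequality holds because a convex function of a sum sampled without replacement has no larger expectation than under sampling with replacement [26, Theorem 4]. Hence $h^2\le e^{2/K^2}-1\le C/K^2$, and (10) holds.

*Part (iii).* Let $a'_1,\dots,a'_d$ be the unlabeled covariates. Apply Proposition 2 in $\mathbb R^d$, with the normalized inner product and the random vector $\theta'=(\theta(a'_i))_{i\le d}$. This vector and all the directions have norm at most one.

Given $D_k$, both $t_{k,j}$ and $\langle\theta',u_{k,j}\rangle$ are means of $d$ independent variables in $[-1,1]$, with the same expectation $\mathbb E[yf_{k,j}(a)]$. So (14) gives $s^2\le C/K$. The unlabeled covariates are independent of everything else, and the comparisons of laws in (i) and (ii) remain valid when they are included.

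Finally, (7) acquires two further terms. They are the errors of the empirical versions of $2\langle\theta,f_j\rangle$ and $\|f_j\|^2$. By (14), their maxima over $j$ have mean square at most $C/K$. ∎

### A.3 Proof of Theorem 5

Expanding $f_j-\theta=\boldsymbol\xi-(\boldsymbol y-f_j)$ gives
$$
\hat\epsilon_j-\epsilon(f_j)=\sigma^2-\|\boldsymbol\xi\|^2+2\langle\boldsymbol y-f_j,w-\theta\rangle .
$$
Hence $\mathcal D\le2\Delta(w,Z_0)+|\sigma^2-\|\boldsymbol\xi\|^2|/\sigma$. The last term has mean square $2\sigma^2/M$. It remains to verify (10) with $B=\sigma$. The hypothesis gives $K\tau\le M^{-1/2}\le1/7$.

The coordinate pairs of $\sigma^{-1}(\boldsymbol y_k-\theta,\sqrt\tau(\tilde{\boldsymbol y}_k-\theta))$ are independent centered Gaussians with covariance
$$
\begin{pmatrix}1+k\tau&(k-1)\tau^{3/2}\\(k-1)\tau^{3/2}&1+\tau+(k-1)\tau^2\end{pmatrix}.
$$
For $0\le k\le K$ this matrix has eigenvalues in $[1/2,2]$. Adjoin a fictitious $\tilde{\boldsymbol y}_0$, independently of the $\boldsymbol z_k$, so that the formula also holds for $k=0$. The first diagonal entry gives $b^2\le C\sigma^2$.

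The pairs $(\boldsymbol y_k,\tilde{\boldsymbol y}_k)$ form a time-homogeneous Markov chain. The covariance matrices for $k=0$ and $k=1$ differ by $O(\tau)$. The Gaussian formula for the Kullback–Leibler divergence therefore gives $h^2\le CM\tau^2\le C/K^2$.

Given $\boldsymbol y_k$, the vector $\tilde{\boldsymbol y}_k-\theta$ is Gaussian, with mean
$$
\frac{(k-1)\tau}{1+k\tau}(\boldsymbol y_k-\theta)
$$
and covariance at most $(2\sigma^2/\tau)I$. Thus $\nu(Z_k)$ is at most $K\tau\|\boldsymbol y_k-\theta\|$ plus the largest absolute value of $J$ conditionally centered Gaussian variables of variance at most $2\sigma^2/(gK)$. By (14), $s^2\le C\sigma^2/K$. ∎

## Appendix B. Derivation of the lower bounds

In each part we choose the instance at random and bound the expected risk from below. Some fixed instance then has at least that risk.

### B.1 Number of runs: Theorem 7(a)

Let $a$ be uniform on a set consisting of $k=2K$ cells with $2M$ points each. Draw independent uniform signs $\varphi(a)$ for the points and $s_1,\dots,s_k$ for the cells. The response is $\pm1$, with $\theta(a)=s_i\varphi(a)/2$ on cell $i$.

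The algorithm first rounds the responses to signs, so its inputs form a countable set. Assign to each input $D'$ an independent uniform cell $i(D')$. The algorithm returns $\sqrt k\,\varphi(a)$ at those points of cell $i(D')$ that do not occur in $D'$, and zero elsewhere. This predictor has norm at most one.

Put $i_0=i(D)$. Let $E$ be the event that no queried input $D'\ne D$ has $i(D')=i_0$. Each new input receives an independent uniform cell, so $\mathbb P(E)\ge1-K/k=1/2$.

Now flip $s_{i_0}$, and flip $\varphi$ at the points of cell $i_0$ that occur in $D$. This leaves $\theta$ unchanged at every observed covariate, so it preserves the joint law of the instance and the data. On $E$ it changes no output seen by the estimate. It therefore preserves both $E$ and the value of $\hat\epsilon$ on $E$.

However, the flip reverses the sign of $\langle\theta,f\rangle$. At least half of the cell is unobserved, so $|\langle\theta,f\rangle|\ge1/(4\sqrt k)$. Hence $\epsilon(f)$ changes by at least $k^{-1/2}$. The expected risk is at least $\mathbb P(E)/(4k)\ge1/(16K)$. ∎

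### B.2 Sample size and noise: Theorem 7(b)–(d)

We use parity functions, a standard source of hard learning problems. A covariate consists of a uniform cell $i\in\{1,\dots,k\}$ and a uniform vector $x\in\mathbb F_2^{m_i+1}$, where $m_1,\dots,m_k$ are distinct nonnegative integers. The response is $(-1)^{s_i\cdot x}$, with independent uniform unknown vectors $s_i$.

Call a cell *ambiguous* if exactly two vectors agree with its observed responses. If there is such a cell, the algorithm takes the first one and the first of its two vectors, $\hat s$. It returns $\sqrt k(-1)^{\hat s\cdot x}$ on that cell and zero elsewhere. If there is none, it returns zero.

Distinct parities are orthogonal. So when an ambiguous cell exists, $\langle\theta,f\rangle$ equals $k^{-1/2}$ or $0$, each with posterior probability $1/2$. The posterior variance of $\epsilon(f)$ is then $1/k$.

Let $n_i$ be the number of observations in cell $i$, and put $X=\#\{i:n_i=m_i\}$. A cell with $n_i=m_i$ is ambiguous when its observed vectors are linearly independent. This has probability $\prod_{l=2}^{m_i+1}(1-2^{-l})\ge1/2$. The expected risk of any estimate is therefore at least
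$$
\mathbb P(X\ge1)/(2k).
\tag{17}
$$
The counts are exchangeable and the $m_i$ are distinct, so
$$
\mathbb EX=\mathbb P(n_1\in\{m_1,\dots,m_k\})\le1,\qquad
\mathbb EX(X-1)=\sum_{i\ne l}\mathbb P(n_1=m_i,\,n_2=m_l)\le1 .
$$
By the Cauchy–Schwarz inequality, $\mathbb P(X\ge1)\ge(\mathbb EX)^2/2$.

*Part (b).* Take $k=\lceil2\sqrt M\rceil$ and $m_i=i-1$. At any sample size $n\le M$, Markov's inequality gives $\mathbb EX\ge1-n/k^2\ge3/4$. So (17) is at least $cM^{-1/2}$ at every such $n$, and hence also on average.

*Part (c).* Take $k=1$ and $m_1=M$. Then $X=1$, and (17) equals $1/2$.

*Part (d).* Replace each response by $0$, independently with probability $1/2$. Let $Q$ draw a covariate from the ensemble and give it the response $0$. Then (13) holds with $\Gamma=2$. The preceding argument applies with $n_i$ counting only the nonzero responses. Since $\theta$ is halved, (17) is divided by four.

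Take $k=\lceil2M^{1/3}\rceil$. Choose the $m_i$ to include all nonnegative integers at distance less than $k/2$ from $\mathbb En_1=M/(2k)$; there are at most $k$ of them. Chebyshev's inequality gives $\mathbb EX\ge1-2M/k^3\ge3/4$. The expected risk is thus at least $cM^{-1/3}$. ∎

### B.3 Unknown ensemble: Theorem 7(e)

Choose the variances $\Sigma_{ii}$ independently and uniformly from $\{1,2\}$. The posterior odds that $\Sigma_{ii}=2$ are $2^{-M/2}\exp(\sum_\mu A_{\mu i}^2/4)$. They lie in $[1/2,2]$ with some probability $p_M>0$, independently over $i$. If $N\ge1/p_M$, such a column exists with probability at least $1-e^{-1}$.

Let the algorithm return $f(a)=a_i$ for the first such column, and zero if there is none. In the former case, $\epsilon(f)=1+\Sigma_{ii}$ has posterior variance at least $2/9$. The expected risk is therefore at least $2(1-e^{-1})/9$. ∎
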